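# An Elementary Proof that Polynomial Reachability Witnesses Admit Semi-complete Synthesis

Claude

*Autonomous unpublished manuscript*

Asadi, Chatterjee, Fu, Goharshady and Mahdavi introduced inductive reachability witnesses. Their main result is a sound and semi-complete reduction from the synthesis of polynomial witnesses for polynomial programs to quadratic programming. The reduction takes polynomial time when the degrees, the number of conjuncts, the branching and the technical constants are fixed. Their argument uses Putinar's Positivstellensatz and Hilbert's Nullstellensatz.

We give a short, self-contained proof that such a reduction exists. Beyond linear algebra, it uses two facts: a continuous function on $\mathbb R^n$ that tends to infinity has a minimum, and irreducible real polynomials in one variable have degree at most two. We encode the witness conditions differently, by one identity per program location. Some change is necessary, since we show that the encoding in their 2020 preprint is not semi-complete. For the new encoding we prove all three original guarantees, for both existential and universal witnesses, without assuming that the witness is bounded or that the target inequalities are strong.

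## 1 INTRODUCTION

***Reachability Witnesses.*** To prove that a program can reach a target, it suffices to give a set of states containing an initial state, together with a ranking function that can be decreased within this set until the target is met. Asadi et al. [2020] call this an *Inductive Reachability Witness* (IRW). They also define a universal variant (UIRW), in which every step must make progress. For polynomial programs, they search for polynomial witnesses by treating the coefficients as unknowns. The difficulty is that the witness conditions quantify over all real values of the program variables.

***Previous Works on Synthesis.*** Asadi et al. remove this quantifier by asking for polynomial identities that certify the conditions. They pass to disjunctive normal form and allow three kinds of identity for each clause, derived from the theorems of Putinar [1993] and Hilbert. Their Theorems 13–15 state that the resulting algorithm is sound, is semi-complete for explicitly bounded witnesses and strong target inequalities, and is a polynomial-time reduction to Quadratic Programming (QP) for fixed parameters. Here *semi-complete* means that each witness is produced once the degree bounds for the identities are large enough. The conference version [Asadi et al. 2021] identifies the polynomial case as the main contribution.

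***Previous Works on Certificates.*** Complete certificates of real unsatisfiability are provided by the real Nullstellensatz and the Positivstellensatz [Krivine 1964; Dubois 1969; Stengle 1974]. Either one yields a semi-complete reduction, but then the cited theorem carries the whole difficulty. Its standard proof goes through ordered fields, real closures, and Tarski's transfer principle or the Artin–Lang theorem [Bochnak et al. 1998].

***Our Focus.*** We prove the three guarantees of Theorems 13–15 without any of these theorems. Read literally, as a claim about the algorithm printed in [Asadi et al. 2020], Theorem 14 is false, and so is Theorem 12 on which it rests (Section 5). We therefore keep the problem and the guarantees, and replace the identities. All theorem numbers and counterexamples refer to the July 2020 preprint. We make no claim about the text of later versions, and we do not revisit the separate algorithms for linear programs.

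***Our Approach.*** The conditions at a location hold exactly when a certain non-negative polynomial $P$ has no real zero. The real Nullstellensatz would certify this by an identity $1+\sum_j s_j^2=h_0P$. We accept more identities, by allowing two further terms that involve a new variable $t$:

$$1+\sum_j s_j^2=h_0P+t\rho+\sum_i h_i\cdot\Big(\frac{\partial P}{\partial x_i}+t\,x_i^{D-1}\Big).$$

Such an identity still excludes real zeros: one evaluates it at a minimizer of $P+\frac tD\sum_i x_i^D$ and lets $t\to0$. Its existence, however, is now easy to prove, because the extra terms supply a univariate polynomial in each variable, and univariate polynomials can be factored.

***Our Contributions.***

- We give an elementary proof that a non-negative polynomial has no real zero if and only if it satisfies such an identity (Theorem 2).
- We deduce a sound and semi-complete reduction to QP for polynomial IRWs and UIRWs of polynomial systems, which takes polynomial time for fixed parameters (Theorems 3–5). It needs no boundedness assumption, no disjunctive normal form and no choice between kinds of certificate.
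- We give a two-location system on which the original encoding fails at every degree (Section 5).

***Novelty.*** The perturbation of $P$ is that of Hanzon and Jibetean [2003], and sums of squares modulo zero-dimensional ideals are well understood [Parrilo 2002; Nie et al. 2006]. Our contribution is to combine these ideas in one identity with $t$ kept symbolic, so that it can replace the Stellensätze when the coefficients of $P$ are unknown. Section 6 gives further credit. The core of the proof is the proof of Theorem 2 in Appendix B.

## 2 INDUCTIVE REACHABILITY WITNESSES

The notions in this section and the next are those of [Asadi et al. 2020].

***Transition Systems.*** A system $S=(\mathbf V,\mathbf L,\ell_0,I,\Theta)$ has finite sets $\mathbf V$ of real variables, $\mathbf L$ of locations and $\Theta$ of transitions. Its *states* are the pairs $(\ell,\nu)\in\mathbf L\times\mathbb R^{\mathbf V}$. The *initial* states are the pairs $(\ell_0,\nu)$ with $\nu\models I$. A transition $(\ell,\ell',\varphi,\mu)$ makes $(\ell',\mu(\nu))$ a *successor* of $(\ell,\nu)$ whenever $\nu\models\varphi$. Each state is assumed to have a successor. The transitions leaving $\ell$ form the set $\Theta_\ell$, and $S$ is *$\beta$-branching* if none of these sets has more than $\beta$ elements.

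***Reachability.*** An *execution* is an infinite sequence of states, each a successor of the previous one. A set $\mathbf T$ of states is *existentially* (resp. *universally*) *reachable* if there are an initial state and a number $j$ such that some (resp. every) execution from that state meets $\mathbf T$ within $j$ steps.

***IRWs and UIRWs.*** An IRW (resp. UIRW) for $\mathbf T$ consists of a set $\mathbf T^\diamond$ of states, a function $f:\mathbf T^\diamond\to\mathbb R$ and a number $\epsilon>0$ such that:

- **(W1)** $\mathbf T^\diamond$ contains an initial state;
- **(W2)** $f\ge0$ on $\mathbf T^\diamond$;
- **(W3)** for each $\sigma\in\mathbf T^\diamond\setminus\mathbf T$, some (resp. every) successor $\sigma'$ of $\sigma$ satisfies $\sigma'\in\mathbf T^\diamond$ and $f(\sigma')\le f(\sigma)-\epsilon$.

A witness for $\mathbf T$ is also a witness for every superset of $\mathbf T$.

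## 3 BASIC RESULTS AND POLYNOMIAL WITNESSES

The following combines Theorems 1 and 2 of [Asadi et al. 2020]. We include a condensed form of their argument to keep the paper self-contained.

**Theorem 1** (Proof in Appendix A). *A set of states is existentially (resp. universally) reachable if and only if it has an IRW (resp. a UIRW).*

***Polynomial Systems.*** Let $d,k\ge1$. A system is *$(d,k)$-polynomial* if its updates $\mu$ are polynomial maps of degree at most $d$, and $I$ and each guard $\varphi$ are conjunctions of at most $k$ inequalities, strict or not, of degree at most $d$. We write an empty conjunction as $1\ge0$.

***Polynomial Witnesses.*** A witness is *$(d,k)$-polynomial* if, at each location $\ell$, the set $\mathbf T^\diamond$ is given by a conjunction $A_\ell$ of at most $k$ non-strict inequalities of degree at most $d$, and $f$ is given by a polynomial $f_\ell$ of degree at most $d$. It is *explicitly bounded* if, in each $A_\ell$, one inequality alone defines a bounded set.

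***Polynomial Targets.*** A *$(d,k)$-specification* $\tau$ assigns to each location $\ell$ a conjunction $\tau_\ell$ of at most $k$ conditions $g\ge0$, $g>0$ or $g\gg0$, with $\deg g\le d$. A set $\mathbf T$ *satisfies* $\tau$ if each condition of each $\tau_\ell$ holds on $\{\nu\mid(\ell,\nu)\in\mathbf T\}$. The *strong* inequality $g\gg0$ holds on a set if $g\ge\delta$ there for some constant $\delta>0$.

## 4 SYNTHESIS OF POLYNOMIAL WITNESSES

***Problem Definition.*** The input is a $(d,k)$-polynomial $\beta$-branching system $S$, a $(d,k)$-specification $\tau$, and a technical constant $\Upsilon\in\mathbb N$. We seek a $(d,k)$-polynomial IRW or UIRW for a target that satisfies $\tau$. As in [Asadi et al. 2020], we reduce this to a *QP instance*, that is, a conjunction of real equations and inequalities of degree at most two, not necessarily convex.

***Mathematical Tools.*** The first tool is the standard use of slack variables. Let $\Phi$ be built from polynomial inequalities over $\mathbf V$ using $\wedge$ and $\vee$. Give each occurrence of an inequality its own new variable $w$, and define a polynomial $[\Phi]$ by

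$$[g\ge0]=(g-w^2)^2,\qquad [g>0]=(w^2g-1)^2,$$

$$[\Phi\wedge\Psi]=[\Phi]+[\Psi],\qquad [\Phi\vee\Psi]=[\Phi]\cdot[\Psi].$$

**Lemma 1** (Proof in Appendix B). *The polynomial $[\Phi]$ is non-negative everywhere. It has a real zero if and only if $\Phi$ is satisfiable.*

The second tool takes the place of the Stellensätze. We write $x=(x_1,\dots,x_n)$.

**Theorem 2** (Proof in Appendix B). *Let $P\in\mathbb R[x]$ be non-negative on $\mathbb R^n$, let $D>\deg P$ be a positive even integer, and put*

$$G_i:=\frac{\partial P}{\partial x_i}+t\,x_i^{D-1}\qquad(1\le i\le n).$$

*Then $P$ has no real zero if and only if there is an identity*

$$1+\sum_{j=1}^m s_j^2\;=\;h_0P+t\rho+\sum_{i=1}^n h_iG_i \tag{1}$$

*with $m\ge0$, $\;s_1,\dots,s_m,h_0\in\mathbb R[x]$, $\;\rho\in\mathbb R[x,t]$ and $h_1,\dots,h_n\in\mathbb R[x,t,t^{-1}]$.*

Negative powers of $t$ are allowed only in $h_1,\dots,h_n$.

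**Example 1.** The polynomial $P=(xy-1)^2+x^2$ has no real zero, although its infimum is $0$. With $D=6$ we have

$$1=(1+2xy)P+(3y^2-2xy^3-2xy-1)\,x^2,\qquad x^2=\tfrac t2(y^6-x^6)+\tfrac x2G_1-\tfrac y2G_2.$$

Substituting the second equation for the final factor of the first gives (1) with $m=0$. □

***The Synthesis Algorithm.*** We keep the five-step outline of Asadi et al. and mark templates and unknowns with a hat. The substantial changes are in Steps 2 and 3.

***Step 1. Templates.*** For each location $\ell$, create a polynomial $\widehat f_\ell$ and a conjunction $\widehat A_\ell$ of $k$ non-strict inequalities, all of degree at most $d$ and with unknown coefficients. Create unknowns $\widehat\epsilon$ and $\widehat\delta$, constrained to be positive. Obtain $\widehat\tau_\ell$ from $\tau_\ell$ by replacing each $g\gg0$ with $g-\widehat\delta\ge0$.

***Step 2. One polynomial per location.*** For $\theta=(\ell,\ell',\varphi_\theta,\mu)$, let

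$$\psi_\theta:=(\widehat A_{\ell'}\circ\mu)\ \wedge\ (\widehat f_{\ell'}\circ\mu\le\widehat f_\ell-\widehat\epsilon).$$

Let $\Psi_\ell$ be $\bigvee_{\theta\in\Theta_\ell}(\varphi_\theta\wedge\psi_\theta)$ for an IRW, and $\bigwedge_{\theta\in\Theta_\ell}(\neg\varphi_\theta\vee\psi_\theta)$ for a UIRW. A state $(\ell,\nu)$ violates (W2) or (W3), for the target defined by $\widehat\tau$, exactly when $\nu$ satisfies

$$\Phi_\ell:=\widehat A_\ell\wedge\big(\widehat f_\ell<0\ \vee\ (\neg\widehat\tau_\ell\wedge\neg\Psi_\ell)\big).$$

Push the negations into the inequalities and set $P_\ell:=[\Phi_\ell]$. Its variables $x$ are the program variables and the slack variables.

The formula $\Phi_\ell$ has at most $a:=(\beta+1)(2k+1)$ occurrences of inequalities, each of degree at most $d^2$ in $\mathbf V$. Hence the degree of $P_\ell$ in $x$ is less than the even number $D:=2a(d^2+2)+2$.

***Step 3. One identity per location.*** Write (1) for $P_\ell$, with this $D$ and with $m=\Upsilon$. Give each of $s_j,h_i,\rho$ a new unknown coefficient for every monomial $x^\alpha t^b$ of its ring with $|\alpha|+|b|\le\Upsilon$. Comparing the coefficients of the monomials in $x,t$ on the two sides gives equations in the unknowns alone.

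***Step 4. An initial state.*** Create an unknown valuation $\widehat\nu_0$ and require $\widehat\nu_0\models I\wedge\widehat A_{\ell_0}$.

***Step 5. The QP instance.*** While a constraint contains a monomial of degree above two, replace a product $uv$ of two of its factors by a new unknown $z$, and add the equation $z=uv$. This preserves the solutions in the old unknowns. A solution of the resulting instance *produces* the triple obtained by substituting it into $\widehat A_\ell$, $\widehat f_\ell$ and $\widehat\epsilon$.

The next three theorems are the counterparts of Theorems 13–15 of [Asadi et al. 2020].

**Theorem 3** (Soundness, Proof in Appendix B). *Let $S$ be a $(d,k)$-polynomial system and $\tau$ a $(d,k)$-specification. For every $\Upsilon$, each solution of the QP instance above produces a $(d,k)$-polynomial IRW/UIRW for a target that satisfies $\tau$.*

**Theorem 4** (Semi-completeness, Proof in Appendix B). *Let $S$ and $\tau$ be as in Theorem 3, and let $W$ be any $(d,k)$-polynomial IRW/UIRW for a target that satisfies $\tau$. For all sufficiently large $\Upsilon$, some solution of the QP instance above produces $W$.*

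**Theorem 5** (Complexity, Proof in Appendix B). *Fix $d,k,\beta$ and $\Upsilon$. Given a $(d,k)$-polynomial $\beta$-branching system and a $(d,k)$-specification with rational coefficients, the QP instance above is computed in polynomial time.*

**Remark 1.** As in the original statement, the required $\Upsilon$ may depend on the instance and on $W$. An unsatisfiable QP instance at one value of $\Upsilon$ therefore does not rule out a witness. We make no claim about practical performance.

## 5 COUNTEREXAMPLES FOR THE ORIGINAL ENCODING

***The Original Criterion.*** Let $\lambda$ be a system of strict and non-strict inequalities $g_i\bowtie_i0$. Theorem 12 of [Asadi et al. 2020] asserts that $\lambda$ is unsatisfiable exactly when one of the following identities exists:

- (i) $-1=y_0+h_0+\sum_i h_ig_i$, with a constant $y_0>0$ and sums of squares $h_0,h_1,\dots$;
- (ii) $w_j^{2\alpha}=\sum_i h_i\cdot(g_i-w_i^2)$, with new variables $w_i$, polynomials $h_i$, an integer $\alpha\ge0$, and an index $j$ whose inequality is strict.

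Identity (i) is impossible if some real point makes all $g_i$ non-negative. Identity (ii) is impossible unless $g_j$ is the zero polynomial. To see this, take any real point $\nu$ and substitute a complex square root of $g_i(\nu)$ for each $w_i$. The result is $g_j(\nu)^\alpha=0$.

**Example 2.** The system $\{1-x^2\ge0,\ x^2-1>0\}$ is unsatisfiable. It has no identity (i), as $x=1$ shows, and it has no identity (ii). So Theorem 12 fails, even when one inequality defines a compact set. Its proof applies Hilbert's Nullstellensatz to real zeros, whereas that theorem concerns complex zeros. □

***The Original Algorithm.*** Step 3 of their Section 4.3 accepts an entailment $\lambda\Rightarrow g\gg0$ if (i) holds, or (ii) holds, or (i) holds with $g$ in place of $-1$.

**Example 3.** Take one variable $x$, locations $\ell_0$ and $\ell_1$, and $I=(-x^2\ge0)$. There is a transition from $\ell_0$ to $\ell_1$ with guard $x\ge0$, and each location has an unguarded self-loop. All updates are the identity. Let $\tau_{\ell_0}=(-1\gg0)$ and $\tau_{\ell_1}=(1\gg0)$, so that the goal is to reach $\ell_1$. Then

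$$A_{\ell_0}=A_{\ell_1}=(-x^2\ge0),\qquad f_{\ell_0}=2,\qquad f_{\ell_1}=1,\qquad\epsilon=1$$

is an explicitly bounded $(2,1)$-polynomial IRW.

One clause of the disjunctive normal form generated at $\ell_0$ says that the guard $x\ge0$ fails and the self-loop does not decrease the rank by $\widehat\epsilon$. It gives the entailment

$$\widehat A_{\ell_0}\wedge(-x>0)\wedge(\widehat\epsilon>0)\ \Rightarrow\ -1\gg0.$$

Here the third option coincides with (i). The initialization constraint forces $x=0$ to satisfy $\widehat A_{\ell_0}$. If $\widehat\epsilon>0$, all polynomials in the premise are thus non-negative at $0$, which excludes (i). Neither $-x$ nor $\widehat\epsilon$ is the zero polynomial, which excludes (ii). So the original constraints produce no witness, whatever the template sizes and technical constants. This contradicts their Theorem 14. □

These examples do not affect the soundness of the original algorithm.

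## 6 RELATED WORKS

***Template-based Synthesis.*** The witnesses, the templates and the outline of the algorithm are due to Asadi et al. [2020], who build on the constraint-based method of Colón et al. [2003]. Encodings based on Stellensätze were later used for program synthesis [Goharshady et al. 2023] and in a general solver [Chatterjee et al. 2024]. Platzer et al. [2009] combine slack variables with real Nullstellensatz certificates in verification.

***Critical Points.*** Deciding real solvability through the critical points of a perturbed polynomial is classical [Grigoriev and Vorobjov 1988; Renegar 1992]. So is extracting the lowest-order coefficient in a perturbation parameter [Canny 1990]. Hanzon and Jibetean [2003] add a sum of high even powers, observe that the resulting quotient ring has finite dimension, and study the limit of the minimizers. We use all three of these ideas.

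***Sums of Squares.*** Parrilo [2002] gave elementary certificates over finite varieties. Nie et al. [2006] work modulo gradient ideals, and Jibetean and Laurent [2005] modulo the perturbed gradient ideal. Claim 2 in Appendix B is a known special case of this theory. Our induction for it is the familiar argument that an ideal maximal among those avoiding a multiplicative set is prime.

The closest recent works that we know are those of Bender et al. [2025], on unconditional certificates of non-negativity, and Meiburg [2026], on the complexity of real feasibility. Both choose a numerical value of the perturbation parameter from bounds for polynomials with integer coefficients. Our coefficients are unknown reals, and keeping $t$ symbolic removes the need for any such bound.

## 7 CONCLUSION

We proved by elementary means that synthesizing polynomial IRWs and UIRWs for polynomial systems has a sound and semi-complete reduction to QP, computable in polynomial time for fixed parameters. Lemma 1 and Theorem 2 do not mention programs, so they also apply to other universally quantified polynomial conditions on templates. It remains to be seen whether identity (1) is useful to numerical solvers at small degrees.

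## A PROOF FOR SECTION 3

**Proof of Theorem 1.** Let $R_j$ be the set of states from which some (resp. every) execution meets $\mathbf T$ within $j$ steps. Then $R_0=\mathbf T$, and $R_{j+1}$ consists of $\mathbf T$ and the states with some (resp. every) successor in $R_j$.

If some $R_j$ contains an initial state, then $\mathbf T^\diamond=\bigcup_jR_j$, $f(\sigma)=\min\{j\mid\sigma\in R_j\}$ and $\epsilon=1$ form a witness.

Conversely, given a witness, every $\sigma\in\mathbf T^\diamond$ with $f(\sigma)<(j+1)\epsilon$ lies in $R_j$. For $j=0$, such a state outside $\mathbf T$ would have a successor in $\mathbf T^\diamond$ of negative rank. The induction step is (W3). Apply this to the initial state in (W1). □

## B PROOFS FOR SECTION 4

**Proof of Lemma 1.** Sums and products of squares are non-negative. We show by induction that $\nu\models\Phi$ if and only if $[\Phi]$ vanishes at $\nu$ for some real values of the slack variables. For a single inequality, $g(\nu)\ge0$ holds exactly when $g(\nu)=w^2$ is solvable, and $g(\nu)>0$ exactly when $w^2g(\nu)=1$ is solvable. A sum of two non-negative numbers vanishes exactly when both do, and a product exactly when at least one does. The two operands have disjoint slack variables, so their values can be chosen independently. □

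**Proof of Theorem 2.** *An identity excludes real zeros.* Suppose that (1) holds and that $P(z)=0$ with $z\in\mathbb R^n$. Write $\|x\|=(\sum_i x_i^D)^{1/D}$. For $0<t\le1$, the function $P(x)+\frac tD\|x\|^D$ tends to infinity with $\|x\|$, since $P\ge0$. So it has a minimizer $y_t$. Its partial derivatives are the $G_i$, and hence $G_i(y_t,t)=0$ for all $i$. Comparing $y_t$ with $z$ gives

$$P(y_t)+\tfrac tD\|y_t\|^D\le\tfrac tD\|z\|^D.$$

Thus $\|y_t\|\le\|z\|$, and $P(y_t)\to0$ as $t\to0$. Evaluating (1) at $(y_t,t)$ yields

$$1\le h_0(y_t)P(y_t)+t\,\rho(y_t,t).$$

The polynomials $h_0$ and $\rho$ are bounded on the set where $\|x\|\le\|z\|$ and $0\le t\le1$. So the right-hand side tends to $0$, a contradiction.

*If there is no real zero, an identity exists.* Let $J$ be the set of polynomials in $\mathbb R[x]$ that can be written as a right-hand side of (1). It is an ideal of $\mathbb R[x]$ and contains $P$. Let $U$ be the set of all left-hand sides of (1). It is closed under multiplication. The following two claims show that $J$ meets $U$, as required.

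*Claim 1. For each $i$, the ideal $J$ contains a non-zero polynomial $q_i\in\mathbb R[x_i]$.*

Work over the field $K=\mathbb R(t)$, modulo the ideal $(G_1,\dots,G_n)$ of $K[x]$. For each $j$ we have $x_j^{D-1}\equiv-t^{-1}\,\partial P/\partial x_j$, and the right-hand side has degree less than $D-1$ in $x$. So a monomial with some exponent at least $D-1$ is congruent to a $K$-linear combination of monomials of smaller total degree. The quotient is therefore spanned over $K$ by the finitely many monomials with all exponents below $D-1$.

In particular, the powers of $x_i$ are linearly dependent in the quotient. This gives

$$Q=\sum_jh_jG_j,\qquad 0\ne Q\in K[x_i],\quad h_j\in K[x].$$

Multiply by a common denominator, so that $Q\in\mathbb R[x_i,t]$ and $h_j\in\mathbb R[x,t]$. Extract the largest power of $t$ that divides $Q$, writing $Q=t^N(q_i-t\rho)$ with $0\ne q_i\in\mathbb R[x_i]$ and $\rho\in\mathbb R[x_i,t]$. Then $q_i=t\rho+\sum_jt^{-N}h_jG_j$ lies in $J$.

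*Claim 2. If $P$ has no real zero and $q_1\in\mathbb R[x_1],\dots,q_n\in\mathbb R[x_n]$ are any non-zero polynomials, then the ideal $(P,q_1,\dots,q_n)$ of $\mathbb R[x]$ meets $U$.*

We use induction on $\sum_i\deg q_i$. Irreducible real polynomials in one variable have degree at most two, so one of the following cases applies.

- *Some $q_i$ is a product $q'q''$ of non-constant polynomials.* By induction, the ideals obtained by replacing $q_i$ with $q'$ and with $q''$ contain elements $u'$ and $u''$ of $U$, respectively. Then $u'u''\in U$ lies in $(P,q_1,\dots,q_n)$.
- *Some $q_i$ is constant or an irreducible quadratic.* A scalar multiple of $q_i$ equals $1$ or, after completing the square, $1+(bx_i+c)^2$. Both belong to $U$.
- *Every $q_i$ has degree one,* with root $z_i\in\mathbb R$. Then $P\equiv P(z)$ modulo $(q_1,\dots,q_n)$. So the ideal contains the non-zero constant $P(z)$, and hence contains $1\in U$. □

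Below we use the fact that substituting numbers for the unknowns commutes with forming $P_\ell$ and its derivatives. After any substitution, $P_\ell$ is non-negative and has degree less than $D$, so Theorem 2 applies to it.

**Proof of Theorem 3.** Substitute a solution into the templates, and let $\mathbf T=\{(\ell,\nu)\mid\nu\models\widehat\tau_\ell\}$. This set satisfies $\tau$ because $\widehat\delta>0$. By Step 3 and Theorem 2, no $P_\ell$ has a real zero. By Lemma 1, every $\Phi_\ell$ is unsatisfiable, which gives (W2) and (W3). Step 4 gives (W1), and Step 1 gives $\widehat\epsilon>0$. □

**Proof of Theorem 4.** Let $W$ be a witness for $\mathbf T$, where $\mathbf T$ satisfies $\tau$. Assign the data of $W$ to $\widehat A_\ell$, $\widehat f_\ell$ and $\widehat\epsilon$, padding each $A_\ell$ with copies of $1\ge0$. Choose $\widehat\nu_0$ by (W1). There are finitely many strong inequalities, so one value $\widehat\delta>0$ serves for all of them. Then $\mathbf T\subseteq\{(\ell,\nu)\mid\nu\models\widehat\tau_\ell\}$, and $W$ is also a witness for this larger set.

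Thus every $\Phi_\ell$ is unsatisfiable. By Lemma 1 and Theorem 2, every $P_\ell$ has an identity (1). For all sufficiently large $\Upsilon$, these finitely many identities fit the templates of Step 3, with unused coefficients set to zero. Giving the unknowns of Step 5 the values of the products they stand for, we obtain a solution that produces $W$. □

**Proof of Theorem 5.** The numbers $a$, $D$ and $\Upsilon$ are constants, and each $P_\ell$ has at most $|\mathbf V|+a$ variables. So there are polynomially many monomials in the templates, and polynomially many unknowns. When fully expanded, each expression in Steps 2–4 is a sum of polynomially many terms. Each term is a product of boundedly many input coefficients, bounded integers, unknowns, variables and factors $t^{\pm1}$. Hence the constraints can be written down in polynomial time and have bounded degree. Step 5 then adds boundedly many unknowns and equations per monomial. □
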